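# Dueling Bandits under Targeted Attack: Minimax Regret and the Role of Transitivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A post-action attacker can hijack a dueling bandit learner while flipping only the comparisons that involve the arm it promotes. We determine, up to logarithmic factors, the minimax regret against such attackers for every number of arms $K$, number of targets $m$, budget $A$ and horizon $T$. The three classical preference models have the same minimax rate without an attack, and the same rate under an unrestricted attack. Targeted attacks separate them polynomially. With only a Condorcet winner, a single target already adds $KA$ to the regret. Under strong stochastic transitivity, the added regret is $\min\{KA,\sqrt{AT}+(mA)^{2/3}T^{1/3}+m^{1/3}T^{2/3}\}$. If the stochastic triangle inequality also holds, it is $mA$, with no dependence on $K$ or $T$. Each rate is established by an explicit attack and a matching defense.**

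***Index Terms*—dueling bandit, targeted attack, minimax regret, stochastic transitivity.**

## I. Introduction

In a dueling bandit problem [1], a learner repeatedly selects two of $K$ arms and observes a noisy comparison between them. Ranking and recommendation systems learn in this way, and the owners of the ranked items have a reason to interfere. An owner can most easily interfere with the comparisons in which its own item appears. Work on vote rigging in model leaderboards accordingly distinguishes target-only manipulation from manipulation of all votes [2].

Lyu, Yang, Liu and Lai [3] showed that target-only manipulation defeats the RUCB algorithm. Their post-action attacker sees the selected pair, alters only comparisons involving one target arm, and captures almost every round with $O(K\ln T)$ flips. They also gave a defense for a known budget $A$. It makes $O(K^2\ln T+A\sqrt{\ln T})$ suboptimal pulls after a burn-in of at least $\exp(K^4/\alpha^2)$ rounds, where $\alpha$ is its exploration parameter. This raises the question of whether the cost of a flip can really be independent of the number of arms.

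Against unrestricted post-action attacks it cannot. The regret must grow by $\Omega(KA)$ in multi-armed bandits [4], [5] and by $\Omega(dA)$ in $d$-dimensional linear dueling bandits [6]. The factor $K$ appears even in noiseless maximum finding with lies [7]. Nearly matching defenses are known for adversarial bandits [8], [9]. Playing two copies of the algorithm of [9] against each other, as in [10], gives dueling regret $\tilde O(\sqrt{KT}+KA)$. To our knowledge, no better guarantee was available even against a single target. The bounds without the factor $K$ in [11] require the attacker to move before the learner.

We show that for targeted attacks the answer depends on the preference model. Let the attacker have $m$ targets. Up to logarithmic factors, the minimax regret is $\min\{T,\sqrt{KT}+F\}$, where $F$ is given in Table I.

**Table I: The regret $F$ added by the attack**

| Preference model | $m$ targets | One target |
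|---|---|---|
| Condorcet winner | $KA$ | $KA$ |
| Strong stochastic transitivity (SST) | $\min\{KA,\ \sqrt{AT}+(mA)^{2/3}T^{1/3}+m^{1/3}T^{2/3}\}$ | $\min\{KA,\sqrt{AT}\}$ |
| SST and the stochastic triangle inequality | $mA$ | $A$ |

Our main results are the last two rows. In the first row, the new point is that one target suffices for the lower bound. The last model contains Bradley–Terry preferences and the linear matrices used in the experiments of [3]. In that model, for fixed gaps and confidence, our defense makes $O(K\ln(KT)+A)$ suboptimal pulls against a single target, with no burn-in.

The closest model is that of Dang and Huang [12]. There, comparisons involving corrupted elements are arbitrary, all others are noiseless, and the goal is a short list containing the maximum. That problem has no flip budget and no regret. Self-promoting arms with numerical rewards are studied in [13]. A role for the two transitivity conditions in a different problem, tracking preference shifts, was found in [14].

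Section II states the problem. Section III gives the attacks and Section IV the defenses. Section V combines them, and Section VI concludes. The main proofs are in the Appendix.

## II. Problem Formulation

### A. Dueling Bandit Problem

There are $K\ge2$ arms, and arm $i$ beats arm $j$ with unknown probability $p_{ij}=1-p_{ji}$. We use the antisymmetric matrix $D_{ij}=2p_{ij}-1$. In round $t$ the learner selects $(a_t,b_t)\in[K]^2$, and nature draws $Z_t\in\{-1,1\}$ with mean $D_{a_tb_t}$.

Each instance has a winner $w$, whose gaps $\Delta_j=D_{wj}$ are all nonnegative. The regret is
$$R(T)=\sum_{t\le T}(\Delta_{a_t}+\Delta_{b_t}).$$
The number of suboptimal pulls, which is the criterion of [3], is at most $R(T)/\Delta_{\min}$, where $\Delta_{\min}=\min_{j\ne w}\Delta_j$. For distributions $x,y$ on arms we write $D(x,y)=x^\top Dy$ and $\Delta(y)=D(w,y)$.

We consider three nested classes.

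- $\mathcal P_{\rm CW}$ assumes only that the winner exists.
- $\mathcal P_{\rm SST}$ requires an order $\succ$ with $w$ first, such that $D_{ij}\ge0$ for $i\succ j$, and $D_{il}\ge\max\{D_{ij},D_{jl}\}$ for $i\succ j\succ l$.
- $\mathcal P_{\rm STI}$ requires in addition that $D_{il}\le D_{ij}+D_{jl}$ for $i\succ j\succ l$.

Ties are allowed only for convenience. Fix an admissible order and mix $D$ with a small multiple of the matrix whose entries are $1$ for $i\succ j$. This makes the winner unique, preserves the class, and changes expected regret continuously.

We use two consequences of the definitions. For all arms $j$ and $h$,
$$D_{jh}\le\Delta_h\quad\text{in }\mathcal P_{\rm SST},\tag{1}$$
$$D_{hj}\ge\Delta_j-2\Delta_h\quad\text{in }\mathcal P_{\rm STI}.\tag{2}$$
Inequality (1) is SST when $j\succ h$, and otherwise $D_{jh}\le0$. Inequality (2) follows from the triangle inequality when $h\succ j$. Otherwise it follows from (1) and $\Delta_j\le\Delta_h$.

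### B. Targeted Post-action Attack

Before play, the attacker fixes a target set $M\not\ni w$ with $|M|\le m$, where $1\le m\le K-1$. The other arms are called *honest*. The attacker knows $D$ and sees the history, the current pair and $Z_t$. If the pair contains a target, it may flip the outcome. It may do this at most $A$ times. The learner sees only the resulting outcome $\tilde Z_t$.

The attack strategy of [3] has $m=1$. The case $m=K-1$ is the unrestricted attack, because the learner can replace the outcome of a self-comparison by a private coin.

The learner knows $K,T,m,A$, but not $D$ or $M$. Let $R^*(\mathcal P)$ be the infimum over learners of the supremum of $\mathbb E R(T)$ over $D\in\mathcal P$ and all such attacks. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## III. Post-Action Attacks on Arbitrary Learners

### A. Attack Strategy

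The attacker chooses a *decoy*: an antisymmetric matrix $Q$ with entries in $[-\frac12,\frac12]$ that equals $D$ on pairs of honest arms. Suppose the pair $(a,b)$ is selected.

- If $Q_{ab}>D_{ab}$, it flips an outcome $-1$ with probability $(Q_{ab}-D_{ab})/(1-D_{ab})$.
- If $Q_{ab}<D_{ab}$, it flips an outcome $+1$ with probability $(D_{ab}-Q_{ab})/(1+D_{ab})$.

It stops after $A$ flips. Imitating another environment is the idea behind the attacks in [3]–[5]. Our contribution here is the choice of $D$ and $Q$.

### B. Attack Cost and Regret Analysis

Let $\mathbb P_Q$ and $\mathbb E_Q$ refer to an unattacked run on $Q$. Let $R_D(t)$ be the regret of that run measured with the gaps of $D$, and put $\Lambda(t)=\sum_{\tau\le t}|D_{a_\tau b_\tau}-Q_{a_\tau b_\tau}|$.

**Lemma III.1.** *Let $A\ge1$, and let $\sigma\le T$ be determined by the observed transcript. The attack above gives*
$$\mathbb E R(T)\ge\tfrac12\,\mathbb E_Q\big[R_D(\sigma)\,\mathbb 1\{\Lambda(\sigma)\le A/4\}\big].$$

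*Proof.* See Appendix A. □

**Theorem III.2.** *Let $A\ge1$. Set $d=K-1$ for $\mathcal P_{\rm CW}$ and $d=m$ for $\mathcal P_{\rm STI}$. Suppose a learner has unattacked expected regret at most $\min\{T/8,\,dA/32\}$ throughout the class. Then some instance in the class and some attack give it expected regret at least $T/8$. For $\mathcal P_{\rm CW}$ the attack has one target.*

*Proof.* See Appendix B. □

Without transitivity, a target may truly beat every arm except the winner. Only the unknown winner can expose it, so the learner must test all $K-1$ candidates.

**Theorem III.3.** *For each of the three classes, $R^*\ge c\min\{T,\sqrt{KT}+F\}$, with $F$ as in Table I.*

*Proof.* See Appendix C. □

Under SST, a poor target can still tie with every arm except the winner. The three terms of the SST rate come from three resulting dilemmas. A small lead may be forged, and checking it is expensive. An apparent tie may conceal poor targets, which makes it expensive to check whether a chosen arm is itself a mildly inferior target. The same tie makes it expensive to look for a winner with a small true advantage.

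## IV. Defense

Fix $\delta\in(0,1]$ and let $L=\lceil C_0\ln(2KT/\delta)\rceil$, where $C_0$ is a sufficiently large universal constant.

### A. A Robust Tournament

Both defenses use an elimination procedure among *players*. At every step each player offers a distribution on arms, determined by the past. The procedure uses exponential weights with uniform exploration [15] and a symmetric update like that of [16]. Its parameters are
$$\eta_n=\min\Big\{\frac1s,\sqrt{\frac L{sn}}\Big\},\qquad \theta_n=2s(B+L)+(\kappa+\sqrt{2L})\sqrt{sn}.$$

**Algorithm 1** *Tournament*$(S,B,\kappa)$

Run in phases. At the start of a phase, set $s=|S|$ and $G_b=0$ for all $b\in S$. At step $n=1,2,\dots$ of the phase:

1. Let $q$ be the distribution on $S$ with $q_b\propto e^{\eta_nG_b}$. Set $x_b=(q_b+1/s)/(1+|S|/s)$.
2. Draw $I,J\sim x$ independently. Duel independent samples from their offers and observe $\tilde Z$.
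3. Add $\tilde Z/(2x_I)$ to $G_I$ and subtract $\tilde Z/(2x_J)$ from $G_J$.
4. Remove from $S$ any $b$ with $G_b<-\theta_n$. If $|S|\le s/2$, start a new phase.

At most one player is removed per step, and a lone player is never removed.

**Lemma IV.1.** *Let $D\in\mathcal P_{\rm CW}$, and let $S\ni w$ be a set of arms, each offering itself. Under any attack with budget $A$, Tournament$(S,A,0)$ satisfies $R(T)\le C(|S|A+\sqrt{|S|TL})$ with probability at least $1-\delta$.*

*Proof.* See Appendix D. □

With $S=[K]$ this gives the baseline rate mentioned in Section I.

### B. Defense under the Triangle Inequality

We isolate the targets by random partitioning, in the spirit of partition defenses against data poisoning [17]. Set
$$\nu=\min\{K,4m\},\qquad k=\lceil K/\nu\rceil,\qquad r=\lceil8\ln(3/\delta)\rceil.$$

**Algorithm 2** *Partitioned Tournament*

1. Draw $r$ independent uniformly random partitions of $[K]$, each into $\nu$ buckets whose sizes differ by at most one.
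2. Run an *outer* Tournament whose players are the $\nu r$ buckets, with $B=4A/r$ and $\kappa=42\sqrt{kL}$.
3. At the start of each outer phase, every active bucket starts a fresh *inner* Tournament on its own arms, with $B=\kappa=0$. Its offer is the distribution $x$ of its next inner step.
4. Within an outer phase of initial size $s$, after every $s$ outer steps, each active bucket performs one inner step.

**Theorem IV.2.** *Let $D\in\mathcal P_{\rm STI}$. Under any attack with $m$ targets and budget $A$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R(T)\le C\Big(mA+\min\Big\{\sqrt{KTrL},\ \frac{Kr^2L}{\Delta_{\min}}\Big\}\Big).$$

*Proof.* See Appendix E. □

A bucket that contains $w$ and no target learns from clean data. There are at least $r/2$ such buckets, and the attacker must divide its budget among them. Each bucket therefore needs protection against only $4A/r$ flips, which is why no logarithm multiplies $mA$. By (2), a bucket can keep up with such a bucket only by offering nearly optimal arms.

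### C. Defense under Transitivity Alone

Without (2), a tie with a good arm certifies nothing. By (1), however, a true lead of *any* arm over $y$ implies that $w$ leads $y$ by at least as much. So we can verify one lead against the full budget and use it to discard many arms.

Take $\delta=1/T$ and define
$$\Gamma=\sqrt{KT}+\sqrt{AT}+(mA)^{2/3}T^{1/3}+m^{1/3}T^{2/3},$$
$$\varepsilon=\Gamma/T,\qquad\gamma=mA/\Gamma,\qquad H=10L\Gamma.$$
Assume $A\ge1$ and $\Gamma\le T$. Then
$$K\le\Gamma,\qquad A/\varepsilon\le\Gamma,\qquad m/\varepsilon^2\le\Gamma,\qquad\gamma^2\le\varepsilon\le1.\tag{3}$$
Let $n_a=\lceil32L/\varepsilon^2\rceil$ and $n_c=\lceil32L\Gamma/m\rceil$, so that $n_a\le n_c$.

The subroutine **Audit**$(j,y,\mu)$ duels $j$ against independent samples from $y$, in blocks $\ell=1,2,\dots$ of length $2^{\ell-1}n_a$. It *fails* if the observed mean of block $\ell$ is below $\mu-\ell\varepsilon$. It *passes* once it completes a block of length at least $4A/\varepsilon$ without failing.

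**Lemma IV.3.** *On the concentration event $\mathcal E$ of Appendix D, every audit has the following properties.*

*(a) If it passes, then $D(j,y)\ge\mu-L\varepsilon$.*

*(b) If $j$ is honest and $D(j,y)-2y(M)\ge\mu$, it does not fail.*

*(c) It uses at most $16A/\varepsilon$ duels after its first block. If it fails and suffered $f$ flips, it uses at most $16f/\varepsilon$ such duels.*

*Proof.* See Appendix F. □

The falling threshold makes the attacker pay for every long audit that fails. The screening step below scores arms against a uniform opponent, as in Beat-the-Mean [18].

**Algorithm 3** *Screen and Audit*

Start with $S=[K]$. While $|S|>\max\{20m,\Gamma/A\}$, run the following stage with $s=|S|$ and all scores $G_i=0$.

1. **Screening.** For $t=1,\dots,\lceil\Gamma s/m\rceil$:
   - Let $u_t$ be uniform on $S$, and let $y_t=\frac1t\sum_{\tau\le t}u_\tau$. Duel independent $I,J\sim u_t$. Add $|S|\tilde Z/2$ to $G_I$ and subtract it from $G_J$.
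   - Remove any arm with $G_i<-H$.
   - If an arm $j\in S$ has $G_j>6H$, run Audit$(j,y_t,4H/t)$. If it fails, remove $j$. If it passes, keep only the arms with $G_i\ge2H$.
   - If $|S|\le3s/4$, end the stage.
2. **Champions.** Repeat $30L$ times:
   - Draw a champion $h$ uniformly from $S$. Duel every $i\in S$ against $h$ for $n_c$ rounds, obtaining the observed mean $d_{ih}$.
   - Call $h$ *refuted* if some $d_{ih}\ge\gamma+2\varepsilon$. Otherwise run Audit$(i,h,(L+1)\varepsilon)$ for each $i\in S$ in turn, stopping at the first pass, and call $h$ refuted if one passes.
   - If $h$ is not refuted, play $(h,h)$ in all remaining rounds.
3. **Reduction.** Keep the arms $i$ with $d_{ih}\ge\varepsilon/2$ for at least $4/5$ of the champions.

When the loop ends, run Tournament$(S,A,0)$. If $S$ ever becomes empty, play arbitrarily.

**Theorem IV.4.** *Let $D\in\mathcal P_{\rm SST}$, $A\ge1$ and $\Gamma\le T$. Under any attack with $m$ targets and budget $A$, Algorithm 3 satisfies $\mathbb E R(T)\le CL^4\Gamma$.*

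*Proof.* See Appendix G. □

Screening either shrinks $S$ or shows that the gaps in $S$ sum to $O(Lm)$, which makes the champion tests affordable. An honest champion is checked to accuracy about $\varepsilon$. A target is checked only to accuracy about $\gamma+\varepsilon$, but it is drawn with probability $O(\gamma)$, and $\gamma^2\le\varepsilon$.

## V. Minimax Regret and Examples

**Theorem V.1.** *For each of the three classes and all $K,m,A,T$, with $F$ as in Table I,*
$$c\min\{T,\sqrt{KT}+F\}\le R^*\le C\ln^4(2KT)\min\{T,\sqrt{KT}+F\}.$$

*Proof.* The lower bound is Theorem III.3. For the upper bound, take $\delta=1/T$ and use the best applicable bound among $R(T)\le2T$, Lemma IV.1, Theorem IV.2 and Theorem IV.4. □

To obtain the last column of Table I, let $m=1$ and $A\le T$. Then $A^{2/3}T^{1/3}\le\sqrt{AT}$. If $K$ or $A$ is at least $T^{1/3}$, then $T^{2/3}\le\sqrt{KT}+\sqrt{AT}$. Otherwise $KA\le\sqrt{AT}$.

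Table II evaluates the theorem at three points. Each row is governed by a different term of the SST rate, so none of the three terms can be dropped.

**Table II: Minimax regret up to logarithmic factors**

| $(K,m,A)$ | $\mathcal P_{\rm CW}$ | $\mathcal P_{\rm SST}$ | $\mathcal P_{\rm STI}$ |
|---|---|---|---|
| $(T^{1/3},1,T^{2/3})$ | $T$ | $T^{5/6}$ | $T^{2/3}$ |
| $(T^{1/2},T^{3/10},T^{1/2})$ | $T$ | $T^{13/15}$ | $T^{4/5}$ |
| $(T^{1/2},T^{3/10},T^{3/10})$ | $T^{4/5}$ | $T^{23/30}$ | $T^{3/4}$ |

The results also determine the cost of hijacking a learner that does not know $A$. Suppose its unattacked regret on $\mathcal P_{\rm STI}$ must be at most $\rho$, where $C\sqrt{KT}\ln(2KT)\le\rho\le T/8$. Algorithm 2, run with budget $\lfloor c\rho/m\rfloor$, keeps regret at most $\rho$ under every attack of that size. By Theorem III.2, $\lceil32\rho/m\rceil$ flips force linear regret on every such learner. In $\mathcal P_{\rm CW}$ the corresponding threshold is $\Theta(\rho/K)$, even for one target.

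## VI. Conclusion

We have determined the minimax regret of dueling bandits under targeted post-action attack, up to logarithmic factors, in the three classical preference models. Confining the attacker to its own comparisons does not help a learner that knows only that a Condorcet winner exists. With strong transitivity and the triangle inequality, it lowers the cost of a flip from $K$ to $m$. The exact logarithmic factors remain open. So does the question of whether Bradley–Terry structure can improve on $mA$ when $m$ is large.

## Appendix

Throughout, $N_i$ is the number of pulls of arm $i$, so that $\sum_iN_i=2T$. A *layered* matrix is specified by an ordered partition of the arms. Its entries are $0$ within a layer and $1/2$ from an earlier layer to a later one. Layered matrices belong to $\mathcal P_{\rm STI}$.

### A. Proof of Lemma III.1

First ignore the budget. The observed transcript then has law $\mathbb P_Q$. A duel $(a,b)$ is flipped with probability $|D_{ab}-Q_{ab}|/2$, and each observed outcome has probability at least $1/4$. Later observations depend on the past only through the observed transcript. Hence, given the whole transcript, this duel was flipped with probability at most $2|D_{ab}-Q_{ab}|$.

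On $\{\Lambda(\sigma)\le A/4\}$, the conditional expected number of flips up to $\sigma$ is at most $A/2$. By Markov's inequality, the number is at most $A$ with conditional probability at least $1/2$. In that case the budgeted and unbudgeted runs agree up to $\sigma$. The claim follows because regret is nondecreasing. □

### B. Proof of Theorem III.2

Let $U=\{1,\dots,d+1\}$, and let $Q$ have layers $\{1\}$, $U\setminus\{1\}$, $[K]\setminus U$. The regret on $Q$ is $\frac12\sum_{i\ne1}N_i$. The hypothesis therefore gives $\mathbb P_Q(N_1<T)\le1/4$. It also gives some $j\in U\setminus\{1\}$ with $\mathbb E_QN_j\le A/16$. Thus
$$\mathbb P_Q(N_1\ge T,\ N_j\le A/4)\ge1/2.$$

For $\mathcal P_{\rm CW}$, obtain $D$ from $Q$ by reversing the pair $(1,j)$, and take $M=\{1\}$. For $\mathcal P_{\rm STI}$, obtain $D$ by moving $j$ to a new first layer, and take $M=U\setminus\{j\}$.

In both cases $j$ is the winner, every changed pair contains a target, $\Delta_1=1/2$, and $\Lambda(T)\le N_j$. Lemma III.1 gives regret at least $\frac12\cdot\frac12\cdot\frac T2$. □

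### C. Proof of Theorem III.3

Fix a learner. For $U\subseteq[K]$, let $Q^U$ have layers $U$ and $[K]\setminus U$.

**Proposition A.1.** *Let $0<n\le3T/2$, and suppose that $\mathbb P_{Q^U}(N_w\le n)\ge1/4$ for some $w\in U$. Then the unattacked regret on some matrix in $\mathcal P_{\rm STI}$ is at least $cT\min\{1,n^{-1/2}\}$.*

*Proof.* Modify $Q^U$ so that $w$ beats the rest of $U$ by $\beta=\min\{1/2,\,1/(8\sqrt n)\}$. The new matrix is in $\mathcal P_{\rm STI}$.

Stop the transcript when $N_w$ first exceeds $n$, before that round's outcome is seen. The stopped transcript determines whether $N_w\le n$, and it contains at most $n$ outcomes involving $w$. Each contributes relative entropy at most $-\frac12\ln(1-\beta^2)\le\beta^2$. By Pinsker's inequality, $\{N_w\le n\}$ has probability at least $1/8$ under the new matrix. On this event the regret is at least $\beta T/2$. □

For $U=[K]$, some $w$ has $\mathbb E_{Q^U}N_w\le2T/K$. Markov's inequality and Proposition A.1 with $n=3T/K$ give the bound $c\min\{T,\sqrt{KT}\}$ in all three classes. Together with Theorem III.2, this settles $\mathcal P_{\rm CW}$ and $\mathcal P_{\rm STI}$.

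Now let $\bar R$ be the learner's worst-case expected regret on $\mathcal P_{\rm SST}$. We already have $\bar R\ge c\min\{T,\sqrt{KT}+mA\}\ge c$. We may therefore assume $A\ge1$, $mA\le T$ and $K\ge2m$. We may also ignore the cases in which a floor below equals zero. It suffices to prove $\bar R\ge c\min\{KA,X\}$ for each of the three terms $X$.

*1) A forged lead.* Let $Q_{1i}=-Q_{i1}=\beta:=\frac12\sqrt{A/T}$ for $i\ne1$, with all other entries zero. If $\mathbb P_Q(N_1\ge T)<1/2$, the unattacked regret is at least $\beta T/2=\sqrt{AT}/4$.

Otherwise, set $n=\lfloor\min\{\sqrt{AT},(K-1)A\}/16\rfloor$. Let $\sigma$ be the first round by which arm 1 has $n$ pulls, or $T$ if there is none. At most $n$ rounds up to $\sigma$ involve arm 1. So for some $j\ne1$, the number $Y$ of duels between $1$ and $j$ up to $\sigma$ has mean at most $A/16$.

Let $D_{j1}=-D_{1j}=1/2$, with all other entries zero, and take $M=\{1\}$. This matrix satisfies SST with $j$ first and $1$ last. With probability at least $1/4$, arm 1 reaches $n$ pulls and $Y\le A/4$. In that case $\Lambda(\sigma)\le\beta n+Y/2\le A/4$ and $R_D(\sigma)\ge n/2$. Lemma III.1 gives $\bar R\ge n/16$. This handles $X=\sqrt{AT}$.

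*2) A forged tie.* We claim that for every integer $s\in[2m,K]$ and every real $n\in[1,T]$,
$$\bar R\ge c\min\Big\{mn,\ sA,\ \max\Big\{\frac T{\sqrt n},\ \frac{mT}s\min\Big\{1,\frac An\Big\}\Big\}\Big\}.\tag{4}$$

Use the decoy $Q^U$ with $|U|=s$. Choose $(w,M)$ uniformly, subject to $w\in U$, $M\subseteq U\setminus\{w\}$ and $|M|=m$. Obtain $D$ from $Q^U$ by letting $w$ beat each arm of $M$ by $\beta\le1/2$. This matrix satisfies SST in the following order: $w$, the other honest arms of $U$, the arms of $M$, and the arms outside $U$. The decoy run is independent of $(w,M)$, and we average Lemma III.1 over this pair.

*Case 1: with probability at least $1/2$, at least $s/2$ arms of $U$ have $N_i>n$.* Given such a transcript, the number of these arms in $M$ has mean at least $m/2$ and is at most $m$. It is therefore at least $m/4$ with probability at least $1/3$.

Take $\beta=1/2$ and $n'=\lfloor\min\{mn/4,\,sA/48\}\rfloor$. The arms of $M$ reach $n'$ pulls in total with probability at least $1/6$. Let $\sigma$ be the round in which they do, or $T$ if they do not.

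The time $\sigma$ does not depend on $w$, which is uniform on $U\setminus M$. Hence $\mathbb E\Lambda(\sigma)\le n'/(2(s-m))\le A/48$, and $\Lambda(\sigma)>A/4$ has probability at most $1/12$. Lemma III.1 gives $\bar R\ge\frac12\cdot\frac1{12}\cdot\frac{n'}2$.

*Case 2: otherwise.* Now $N_w\le n$ has probability at least $1/4$ for uniform $w\in U$. Proposition A.1 gives $\bar R\ge cT/\sqrt n$.

Next take $\beta=\min\{1/2,\,A/(4n)\}$. On $\{N_w\le n\}$ we have $\Lambda(T)\le A/4$, and the arms other than $w$ have at least $T$ pulls. Given $w$ and the transcript, each of those arms has expected gap at least $\beta m/s$. Lemma III.1 gives $\bar R\ge\beta mT/(8s)$. This proves (4).

Taking $s=K$ and $n=(T/m)^{2/3}$ in (4) handles $X=m^{1/3}T^{2/3}$.

Finally, take $n=(A^2T/m)^{1/3}\in[A,T]$ and $s=\min\{K,\lceil2mn/A\rceil\}$. Then $mn=(mA)^{2/3}T^{1/3}$ and $sA\ge\min\{KA,mn\}$. Since $s\le3mn/A$, we also have $mTA/(sn)\ge A^2T/(3n^2)=mn/3$. This handles the remaining term. □

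### D. Proof of Lemma IV.1

*Concentration.* We use two inequalities, each failing with probability at most $2e^{-L}$.

- (Freedman [19].) A sum of $n$ martingale differences, bounded in absolute value by $b$ and with conditional variances at most $v$, has absolute value at most $\sqrt{2nvL}+bL$.
- (Hoeffding.) The mean of $n$ independent variables in $[-1,1]$ is within $\sqrt{2L/n}$ of its expectation.

Let $\mathcal E$ be the event that all applications below hold. Each is indexed by a starting round, a length, and an arm or player. Martingales that stop early are padded with zeros. There are polynomially many applications in $K$, $T$ and $\ln(3/\delta)$, so $\mathbb P(\mathcal E^c)\le\delta/3$ when $C_0$ is large.

The one-round regrets $X_t\in[0,2]$ satisfy $\mathbb E[e^{X_t/2}\mid\text{past}]\le e^{\mathbb E[X_t\mid\text{past}]}$. By Markov's inequality, with probability at least $1-\delta/3$,
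$$R(T)\le2\sum_{t\le T}\mathbb E[X_t\mid\text{past}]+2\ln(3/\delta).\tag{5}$$

*One phase.* Let $y_{\tau,b}$ be the offer of player $b$ at step $\tau$. Put $\bar y_\tau=\sum_bx_{\tau,b}y_{\tau,b}$ and $W_n=\sum_{\tau\le n}\Delta(\bar y_\tau)$.

**Proposition A.2.** *Work on $\mathcal E$. Suppose that a player $g$ is active at the start of a phase and that at most $B$ of its duels are flipped. Suppose also that, for every step $n$ that it enters,*
$$\sum_{\tau\le n}D(y_{\tau,g},\bar y_\tau)\ge W_n-\kappa\sqrt{sn}.\tag{6}$$
*Then $g$ survives the phase, and throughout the phase*
$$W_n\le4sB+(2\kappa+14\sqrt L)\sqrt{sn}.\tag{7}$$

*Proof.* Let $\xi_{\tau,b}$ be the score increment of $b$ at step $\tau$. We have $x_b\ge1/(2s)$ and $x_b\ge q_b/2$. Therefore
$$|\xi_{\tau,b}|\le s,\qquad\sum_bx_{\tau,b}\xi_{\tau,b}=0,\qquad\sum_bq_{\tau,b}\xi_{\tau,b}^2\le2s.$$

If it is computed from the true outcome, the increment of $b$ has conditional mean $D(y_{\tau,b},\bar y_\tau)$ and second moment at most $s$. A flip changes it by at most $2s$. We apply Freedman's inequality to every player, so $g$ may be chosen in hindsight. With (6), after step $n$,
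$$G_g\ge W_n-\theta_n\ge-\theta_n.\tag{8}$$
Thus $g$ is not removed.

For an upper bound on $G_g$, consider $\Phi=\eta^{-1}\ln\big(s^{-1}\sum_{b\in S}e^{\eta G_b}\big)$. It starts at zero. It does not increase when a player is removed. By the power mean inequality, it does not increase when $\eta$ decreases. Since $e^z\le1+z+z^2$ for $|z|\le1$, step $\tau$ raises it by at most $\langle q_\tau,\xi_\tau\rangle+2s\eta_\tau$. Using $\ln s\le L$,
$$G_g\le\sum_{\tau\le n}\langle q_\tau,\xi_\tau\rangle+\frac{\ln s}{\eta_n}+2s\sum_{\tau\le n}\eta_\tau\le\sum_{\tau\le n}\langle q_\tau,\xi_\tau\rangle+sL+5\sqrt{snL}.$$

The identity $\langle x_\tau,\xi_\tau\rangle=0$ gives $\sum_\tau\langle q_\tau,\xi_\tau\rangle=-\frac1s\sum_bG_b$. Here the sum is over all $s$ players, with scores frozen at removal. Each score is at least $-\theta_n-s$. Combining this with (8),
$$W_n\le2\theta_n+2sL+5\sqrt{snL}\le4sB+6sL+(2\kappa+8\sqrt L)\sqrt{sn}.$$
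If $n\ge sL$, then $sL\le\sqrt{snL}$ and (7) follows. Otherwise $W_n\le n\le\sqrt{snL}$. □

With $N$ initial players, the phase sizes sum to at most $2N$. If the proposition applies to the same player $g$ in every phase, Cauchy–Schwarz bounds the total over the first $n$ steps by
$$W\le8NB+(2\kappa+14\sqrt L)\sqrt{2Nn}.\tag{9}$$
When the players are arms, $g=w$ satisfies (6) with $\kappa=0$. The conditional expected regrets sum to $2W$. Now (5), (9) and $R(T)\le2T$ prove the lemma. □

### E. Proof of Theorem IV.2

Call a bucket *good* if it contains $w$ and no target. In one partition, a given target shares the bucket of $w$ with probability at most $(k-1)/(K-1)\le1/(4m)$. So each partition has a good bucket with probability at least $3/4$. By Hoeffding's inequality there are at least $r/2$ good buckets, except with probability $e^{-r/8}\le\delta/3$. Work on this event, on $\mathcal E$, and on (5).

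An outer duel involves at most two buckets. Hence some good bucket $g$ suffers at most $2A/(r/2)=B$ flips in its outer duels over the whole run. Its inner duels cannot be flipped.

*Condition (6).* Fix an outer phase of size $s$. By (9), the gaps of the distributions used in the first $v$ inner steps of $g$ sum to at most $20\sqrt{kvL}$. Each is offered for at most $s$ outer steps. The first $n$ outer steps use at most $n/s$ distributions of executed inner steps, and one further distribution. Therefore
$$\sum_{\tau\le n}\Delta(y_{\tau,g})\le\min\big\{n,\ 20\sqrt{kLsn}+s\big\}\le21\sqrt{kLsn}.$$
By (2), $D(y_{\tau,g},\bar y_\tau)\ge\Delta(\bar y_\tau)-2\Delta(y_{\tau,g})$. So (6) holds with $\kappa=42\sqrt{kL}$, and Proposition A.2 applies in every outer phase.

*Inner duels.* Let $W$ be the total of $\Delta(\bar y_\tau)$ over the outer steps. An inner step of bucket $b$ has conditional expected regret $2\Delta(y_b)$. In each of the preceding $s$ outer steps, $b$ offered $y_b$ and had $x_b\ge1/(2s)$. It thus contributed at least $\Delta(y_b)/2$ to $W$. The conditional expected regrets of all duels therefore sum to at most $6W$.

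With $N=\nu r$, we have $NB\le16mA$ and $kN\le2Kr$. So (9) gives $W\le C(mA+\sqrt{KTrL})$.

*The gap-dependent bound.* Call a bucket *settled* if its inner active set is $\{w\}$. It then stays settled for the rest of the outer phase. At most $r$ buckets are settled.

In an unsettled bucket, at least half of the active arms differ from $w$. If its inner phase has size $s'$, there are more than $s'/2$ active arms, each with mass at least $1/(2s')$. Its offer therefore has gap at least $\Delta_{\min}/8$.

Suppose $u\ge1$ active buckets are unsettled. Then $s/2<u+r\le2ru$, so
$$\Delta(\bar y_\tau)\ge\frac u{2s}\cdot\frac{\Delta_{\min}}8\ge\frac{\Delta_{\min}}{64r}.$$
Such steps form an initial segment of the phase, of length $n$ say, and later steps contribute nothing. Substituting $n\le64rW_n/\Delta_{\min}$ into (7) and solving gives $W_n\le8sB+CrkLs/\Delta_{\min}$. Summing over phases gives $W\le C(mA+Kr^2L/\Delta_{\min})$. Inequality (5) completes the proof. □

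### F. Proof of Lemma IV.3

Every block has length at least $32L/\varepsilon^2$. On $\mathcal E$, the mean of its true outcomes is thus within $\varepsilon/4$ of $D(j,y)$. By (3), $4A/\varepsilon\le4T$, so there are at most $L-1$ blocks.

(a) In the last block of a passing audit, flips move the mean by at most $\varepsilon/2$. Hence $D(j,y)\ge\mu-(L-1)\varepsilon-3\varepsilon/4$.

(b) Replace each true outcome by $-1$ whenever the opponent is a target. Since $j$ is honest, the resulting variables are lower bounds on the observations. They are independent, with mean at least $D(j,y)-2y(M)\ge\mu$. On $\mathcal E$, every observed block mean is therefore at least $\mu-\varepsilon/4$.

(c) Every block after the first is shorter than $8A/\varepsilon$, and the lengths double. This gives the first claim.

Suppose the audit fails at block $\ell\ge2$, and let $n$ be the length of block $\ell-1$. The observed means of these two blocks differ by more than $\varepsilon$. The means of their true outcomes differ by at most $\varepsilon/2$. So $2f/n\ge\varepsilon/2$, and the audit has length at most $4n\le16f/\varepsilon$. □

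### G. Proof of Theorem IV.4

In parts 1 and 2 we work on $\mathcal E$ and consider a stage that starts with $w\in S$.

*1) Screening.* During screening $|S|>3s/4$, so $2u_\tau(M)\le3m/s$. Also $t\le\min\{T,2\Gamma s/m\}$. Hence $2t\,y_t(M)\le6\Gamma\le H$.

Let $i$ be an honest active arm. Its score increment lies between two surrogates, obtained by declaring all its duels with targets lost, or all of them won. Each surrogate has absolute value and second moment at most $s/2$. Its conditional mean is within $2u_\tau(M)$ of $D(i,u_\tau)$. Freedman's inequality and (3) give
$$|G_i-tD(i,y_t)|\le6\Gamma+\sqrt{2stL}+2sL\le H.\tag{10}$$

This has three consequences.

- Since $D(w,y_t)\ge0$, the winner is never removed for a low score.
- An honest arm with $G_j>6H$ has $D(j,y_t)-2y_t(M)\ge4H/t$. By Lemma IV.3(b), only targets fail screening audits. There are thus at most $m$ such failures in the whole run.
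- If an audit passes, then (1) and Lemma IV.3(a) give $t\Delta(y_t)\ge4H-L\varepsilon T\ge3H$. By (10), $G_w\ge2H$, so $w$ is kept.

The $s$ scores, frozen at removal, sum to zero. Each is at least $-H-s/2\ge-2H$. So at most $s/2$ arms are kept after a passing audit, and the stage ends.

In particular, the stage ends as soon as $G_w>6H$. By (10), at all times during screening,
$$t\Delta(y_t)\le6H+s/2+H\le8H.\tag{11}$$
If the stage reaches step 2, then $t\ge\Gamma s/m$, and every remaining arm has mass at least $1/s$ under $y_t$. Therefore
$$\sum_{i\in S}\Delta_i\le8Hs/t\le80Lm.\tag{12}$$

*2) Champions.* Since $n_c\ge n_a$, we have $|d_{ih}-D_{ih}|\le\varepsilon/4$ when $i$ and $h$ are honest. For every pair, the error is at most $\varepsilon/4+2A/n_c\le\varepsilon/4+\gamma$.

If $h$ is refuted, then some $i$ has $D_{ih}\ge\varepsilon$, and so $\Delta_h\ge\varepsilon$ by (1).

If $h$ is not refuted, then $d_{wh}<\gamma+2\varepsilon$, which gives $\Delta_h\le2\gamma+3\varepsilon$. The audit of $w$ against $h$ has also failed. For honest $h$, Lemma IV.3(b) then gives $\Delta_h<(L+1)\varepsilon$. So an unrefuted champion satisfies
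$$\Delta_h\le(L+3)\varepsilon+2\gamma\,\mathbb 1\{h\in M\}.\tag{13}$$

Suppose all champions are refuted. Call the best $\lceil|S|/2\rceil$ arms of $S$ its top half. A champion is a target with probability at most $4m/(3s)\le1/15$. It is an honest arm in the top half with probability at least $13/30$. By Hoeffding's inequality, on $\mathcal E$ the corresponding fractions among the $30L$ draws are within $1/\sqrt{60}<2/15$ of their expectations. So at most $1/5$ of the champions are targets, and more than $1/5$ are honest arms in the top half.

Every honest champion has $d_{wh}\ge3\varepsilon/4$, so step 3 keeps $w$. An honest arm $i$ outside the top half has $d_{ih}\le\varepsilon/4$ against every honest champion in the top half, so step 3 removes it. At most $\lceil s/2\rceil+m\le3s/4$ arms remain.

By induction, $w$ is never removed and there are $O(L)$ stages. Hence there are $O(L^2)$ champions.

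*3) Regret.* The complement of $\mathcal E$ contributes $O(1)$ to each expectation below, because $\delta=1/T$.

- **Screening duels.** By (11), their conditional expected regrets sum to at most $16H$ per stage. The total is $O(L^2\Gamma)$.
- **Audits after their first block.** By Lemma IV.3(c), all failing audits together use at most $16A/\varepsilon\le16\Gamma$ such duels. There are $O(L^2)$ other audits, including at most one interrupted by the horizon. The total is $O(L^2\Gamma)$.
- **First blocks of screening audits.** There are at most $m+O(L)$, each of length $n_a=O(L\Gamma/m)$. The total is $O(L^2\Gamma)$.
- **Champion duels and first blocks of champion audits.** For one champion these cost at most $2n_c\big(\sum_{i\in S}\Delta_i+|S|\Delta_h\big)$. Whether (12) holds is determined before $h$ is drawn. When it does, the expectation over $h$ is at most $320Lmn_c=O(L^2\Gamma)$. The total is $O(L^4\Gamma)$.
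- **Commitment to a champion.** Since $s>\Gamma/A$, each champion is a target with probability at most $4\gamma/3$. By (13) and (3), the expected cost is $O(L\varepsilon T+L^2\gamma^2T)=O(L^2\Gamma)$.
- **The final tournament.** Here $|S|A\le20mA+\Gamma\le21\Gamma$, because $\gamma\le1$. Lemma IV.1 bounds the cost by $O(\sqrt L\,\Gamma)$.

Adding these terms gives $\mathbb E R(T)\le CL^4\Gamma$. □
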